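\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lor}{\mathcal{L}or}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{Sharp Stability Bounds for Hilbert Embeddings\\ of Zero-Inflated Lorenz Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional principal component analysis (FPCA) of zero-inflated Lorenz curves starts by embedding the curves in a Hilbert space. This paper studies how well any such embedding, linear or not, can respect the uniform distance. The perspective embedding of Aletti and Bongiorno is shown to be nowhere continuous for this distance. Moreover, no Hilbert embedding of their class of curves is uniformly continuous with a uniformly continuous inverse, even when the zero mass is fixed. The question is then posed for the curves lying above a zero-inflated benchmark curve, which gives the share $U_k$ to the top fraction $2^{-k}$ of the population. For $\theta>2/3$, these curves admit a Lipschitz Hilbert embedding with a $\theta$-H\"older inverse if and only if $\theta\le4/5$ and $\sum_k(U_k/k)^{2/\theta-2}<\infty$. The embedding is explicit and is built from Moreau envelopes; affine embeddings cannot exceed the exponent $2/3$. In particular, $4/5$ is optimal and attained under a bound on a normalized moment of order greater than one, while under a bound on the Theil index exactly the exponents below $4/5$ are attained. Under the series condition, the construction also yields an FPCA with uniform error bounds that requires no smoothing of the empirical curves.
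\end{abstract}

\paragraph{keywords.}
Lorenz curves, Hilbert embeddings, functional data analysis, metric cotype, Moreau envelope

\section{Introduction}

Let $X$ be a non-negative random variable with finite mean and quantile function $Q$, and suppose that $\pi=\mathbb{P}(X=0)$ lies in $(0,1)$. Its Lorenz curve (LC)
\[
L(p)=\frac{1}{\EE X}\int_0^pQ(t)\,dt,\qquad p\in[0,1],
\]
is convex and vanishes on $[0,\pi]$. Since $1-L(1-u)$ is the share of the total held by the top fraction $u$, the uniform distance between two LCs is the largest discrepancy between the top shares of two populations. It is also a distance in which empirical LCs are consistent as soon as the mean is finite \citep{goldie}.

Samples of distributions are often analysed by mapping them into a Hilbert space, applying FPCA there and mapping the output back. This has been done for densities by \cite{pm} and \cite{hron}, and for LCs of positive variables by \cite{bg}. The starting point here is the work of \cite{ab}, who treat zero-inflated LCs. A perspective transformation turns $L$ into a concave function $\ell$, and $\psi(L)=(\ln\ell(0),\ln(-\ell''))$ is a bijection from a class $\Lor$ of smooth zero-inflated LCs onto $\mathbb{R}\times C([0,1])$. Their consistency results are carried back to $\Lor$ by the continuity of $\psi^{-1}$ for the uniform distance. They come without rates, and for estimated curves they assume that the estimates converge after the embedding.

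To obtain rates directly from the uniform accuracy of the empirical curves, one needs a modulus of continuity for the embedding and one for its inverse. The goal of this paper is to find the best such moduli over all Hilbert embeddings. There are three findings.

First, $\psi$ is nowhere continuous (Proposition~\ref{pro:psi}), and no other map has uniform moduli in both directions on $\Lor$, even for fixed $\pi$ (Proposition~\ref{pro:none}). The obstruction comes from the upper tail of the distribution.

Second, suppose that the top shares are bounded by those of a zero-inflated benchmark curve, which gives the share $U_k$ to the top fraction $2^{-k}$. For $\theta>2/3$, a Lipschitz embedding with $\theta$-H\"older inverse exists exactly when
\begin{equation}\label{eq:criterion}
\theta\le\frac45\qquad\text{and}\qquad\sum_{k\ge1}\Big(\frac{U_k}{k}\Big)^{2/\theta-2}<\infty .
\end{equation}
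This is the main result (Proposition~\ref{pro:main}). For each $\theta$, a single explicit map works for every benchmark satisfying \eqref{eq:criterion}. Affine maps, including the one behind naive FPCA, cannot go beyond $2/3$ (Proposition~\ref{pro:variants}).

Third, under \eqref{eq:criterion} the inverse of this map has a H\"older extension to the whole Hilbert space whose values are LCs. Modes of variation can therefore be computed from piecewise linear empirical curves, with explicit error bounds (Proposition~\ref{pro:fpca}).

The closest earlier two-sided estimate appears to be the comparison between the uniform and $L^2$ distances. For curves of bounded slope it gives the exponent $2/3$, as in the inequality of \cite{vitale} for planar convex bodies. The proofs below draw on several known ideas. Proposition~\ref{pro:none} places the interlacing graphs of \cite{kalton} inside $\Lor$ (see \citealp{lpp} for their realization by partial sums) and exchanges limits as in \cite{km}. The quantitative lower bounds use a weighted version of the Hilbert space case of the metric cotype inequality of \cite{mn}. Perturbing a convex curve by $n$ bumps of height $n^{-2}$, and regularizing it by a parallel curve, are devices from the entropy estimates of \cite{dudley} and \cite{bron}. Here the regularization is the envelope of \cite{moreau}, whose isometric properties were studied by \cite{aw}. To the best of the author's knowledge, the obstruction for LCs, the optimal exponent $4/5$ and the criterion \eqref{eq:criterion} are new.

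Section~\ref{sec:prel} defines the classes of curves, and Section~\ref{sec:stable} states the embedding results. Section~\ref{sec:modes} derives their consequences for FPCA, and Section~\ref{sec:appl} applies them to three concrete classes. Auxiliary lemmas are given in Appendix~\ref{sec:tools}, and the proofs of the propositions in Appendix~\ref{sec:proofs}.

\section{Preliminaries on LCs}\label{sec:prel}

Denote by $\LL$ the set of continuous, convex, non-decreasing functions $L:[0,1]\to[0,1]$ with $L(0)=0$ and $L(1)=1$. The \emph{top share function} of $L\in\LL$ is
\[
T_L(u)=1-L(1-u),\qquad u\in[0,1].
\]
It is concave and non-decreasing, $T_L(u)/u$ is non-increasing, and $T_L(u)\ge u$.

\begin{definition}
For $\pi\in(0,1)$, the class $\Lor_\pi$ consists of the $L\in\LL$ that vanish on $[0,\pi]$ and whose restriction to $[\pi,1]$ is of class $C^2$, with $L'>0$ and $L''>0$ on $[\pi,1]$. Moreover, $\Lor=\bigcup_\pi\Lor_\pi$.
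\end{definition}

This is the class of \cite{ab}, with the continuity of $L''$ made explicit, as it is needed for $\ln(-\ell'')$ to be continuous.

\begin{definition}
A \emph{benchmark} is a curve $B\in\LL$ with $\pi_B:=\max\{p:B(p)=0\}>0$. For a benchmark $B$ and $0<\pi<\pi_B$, set
\[
\LL(B)=\{L\in\LL:L\ge B\},\qquad \Lor_\pi(B)=\Lor_\pi\cap\LL(B),\qquad U_k=T_B(2^{-k}).
\]
\end{definition}

Thus $\LL(B)$ describes the populations that are at most as unequal as $B$ in the Lorenz order.

\begin{definition}
Let $\mathcal{C}\subset\LL$, let $\HH$ be a real Hilbert space and let $\theta>0$. A map $F:\mathcal{C}\to\HH$ is \emph{$\theta$-stable} if there is $C<\infty$ such that, for all $L,\bar L\in\mathcal{C}$,
\begin{equation}\label{eq:stable}
\|F(L)-F(\bar L)\|\le C\|L-\bar L\|_\infty,\qquad
\|L-\bar L\|_\infty\le C\|F(L)-F(\bar L)\|^\theta .
\end{equation}
\end{definition}

Since $\|L-\bar L\|_\infty\le1$, a $\theta$-stable map is also stable with every smaller exponent. For an arbitrary $F:\mathcal{C}\to\HH$, define the moduli
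\[
\omega_F(t)=\sup_{\|L-\bar L\|_\infty\le t}\|F(L)-F(\bar L)\|,\qquad
\rho_F(t)=\inf_{\|L-\bar L\|_\infty\ge t}\|F(L)-F(\bar L)\| .
\]

\section{About Stable Embeddings}\label{sec:stable}

Subsection~\ref{sec:whole} shows that stability is impossible without a restriction on the curves. Subsection~\ref{sec:map} constructs the embedding, and Subsection~\ref{sec:opt} states its optimality.

\subsection{The whole class $\Lor$}\label{sec:whole}

By \citet[Proposition~4]{ab}, $\psi$ is a bijection from $\Lor$ onto $\mathbb{R}\times C([0,1])$ with the following inverse. Given $(b,g)$, let
\begin{equation}\label{eq:ell}
\ell(x)=e^b(1-x)+\int_0^1\min\{x,t\}\,(1-\max\{x,t\})\,e^{g(t)}\,dt .
\end{equation}
Then $\psi^{-1}(b,g)$ has zero mass $\pi=e^b/(1+e^b)$, and its graph over $[\pi,1]$ is the image of the graph of $\ell$ under $\varphi^{-1}(x,y)=(x+y,\,x)/(1+y)$.

\begin{proposition}\label{pro:psi}
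For every $\pi\in(0,1)$, the map $\psi:(\Lor_\pi,\|\cdot\|_\infty)\to\mathbb{R}\times L^2_{[0,1]}$ is discontinuous at every point.
\end{proposition}

The continuity of $\psi$ for the uniform distance, asserted in the proof of Proposition~4 of \cite{ab}, therefore does not hold. Their consistency results use only the continuity of $\psi^{-1}$ and are not affected. The next proposition shows that no change of embedding gives uniform control in both directions.

\begin{proposition}\label{pro:none}
Let $\pi\in(0,1)$ and let $F$ be any map from $\Lor_\pi$ into a Hilbert space. Then
\[
\rho_F(1-t)\le\omega_F(t)\qquad\text{for every }t\in(0,1).
\]
In particular, if $F$ is uniformly continuous, then $\rho_F(s)=0$ for all $s<1$, and $F$ has no uniformly continuous inverse.
\end{proposition}

In words, a uniformly continuous embedding brings curves at almost maximal distance arbitrarily close together.

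\subsection{The map $F_\theta$}\label{sec:map}

Fix $\theta\in(2/3,4/5]$, and set $q=1/\theta$ and $p_k=1-2^{-k}$. The map has two groups of coordinates. The first group describes how the total is divided among the blocks $[p_k,p_{k+1}]$, through the shares
\[
s_{l,i}=L\big(p_{(i+1)2^l}\big)-L\big(p_{i2^l}\big),\qquad l\ge0,\ i\ge1 .
\]
The second group describes the shape of $L$ inside each block. For $k\ge0$, let
\[
A_k=2s_{0,k+1},\qquad f_k(x)=\frac{L(p_k+2^{-k-1}x)-L(p_k)}{A_k},\quad x\in[0,1],
\]
with $f_k=0$ if $A_k=0$. By convexity, the slope of $L$ on $[p_k,p_{k+1}]$ is at most its mean slope $2^{k+1}A_k$ on the next block. Hence the numerator vanishes when $A_k=0$, and $f_k$ belongs to the set $\mathcal{K}$ of convex, non-decreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. For $f\in\mathcal{K}$, consider the centred Moreau envelope
\[
\mathcal{E}f(t)=\min_{0\le x\le1}\Big\{f(x)+\frac{(t-x)^2}{2}\Big\}-\min_{0\le x\le1}\frac{(t-x)^2}{2},\qquad t\in[-1,3].
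\]
The embedding is
\begin{equation}\label{eq:F}
F_\theta(L)=\Big(\big((l+1)^{2q}s_{l,i}^{\,q}\big)_{l\ge0,\,i\ge1},\ \big(A_k^q\,\mathcal{E}f_k\big)_{k\ge0}\Big),
\end{equation}
and its target is the separable Hilbert space $\HH_0=\ell^2\oplus\ell^2\big(L^2_{[-1,3]}\big)$. The formula involves neither the benchmark nor any derivative of $L$.

\subsection{The optimal exponent}\label{sec:opt}

\begin{proposition}\label{pro:main}
Let $B$ be a benchmark, $0<\pi<\pi_B$ and $\theta>2/3$. The following statements are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item There is a $\theta$-stable map from $\Lor_\pi(B)$ into some Hilbert space.
\item Condition \eqref{eq:criterion} holds.
\item $\theta\le4/5$ and $F_\theta$ is a $\theta$-stable map from $\LL(B)$ into $\HH_0$, with
\begin{equation}\label{eq:inverse}
\|L-\bar L\|_\infty\le11\,\|F_\theta(L)-F_\theta(\bar L)\|^\theta,\qquad L,\bar L\in\LL(B).
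\end{equation}
\end{enumerate}
\end{proposition}

The lower bound thus holds already for smooth curves with one fixed zero mass, while the upper bound covers all curves above $B$, smooth or not.

The two conditions in \eqref{eq:criterion} have different origins. A strictly convex arc can carry $n$ independent bumps of height $r\asymp n^{-2}$. These form an $n$-dimensional cube, which a Lipschitz map into a Hilbert space must compress by a factor $\sqrt n$ somewhere, and $r/\sqrt n\asymp r^{5/4}$. The series accounts for a second family of independent bumps, one in each block $[p_k,p_{k+1}]$.

The next proposition shows that the ceiling $4/5$ is not an effect of the Lipschitz requirement, and that nonlinearity is needed to reach it.

\begin{proposition}\label{pro:variants}
Let $B$ be a benchmark, $0<\pi<\pi_B$, and let $F$ map $\Lor_\pi(B)$ into a Hilbert space.
\begin{enumerate}[label=\upshape(\alph*)]
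\item If $F$ is $\theta_1$-H\"older and has a $\theta_2$-H\"older inverse, then $\theta_1\theta_2\le4/5$. If moreover $\inf_{k\ge1}k^\beta U_k>0$ for some $\beta>0$, then $\theta_1\theta_2\le(2+2\beta)/(3+2\beta)$.
\item If $F$ is $\theta$-stable and is the restriction of an affine map, then $\theta\le2/3$. If $B$ is Lipschitz, the inclusion of $\LL(B)$ in $L^2_{[0,1]}$ attains $\theta=2/3$.
\end{enumerate}
\end{proposition}

\begin{remark}
The zero mass can be included in the distance. On $\Lor\cap\LL(B)$ endowed with $|\pi-\bar\pi|+\|L-\bar L\|_\infty$, the criterion is again \eqref{eq:criterion}. Necessity holds because Proposition~\ref{pro:main} keeps $\pi$ fixed, and sufficiency follows by using the map $(\pi,F_\theta)$.
\end{remark}

\begin{remark}
If $U_k=O(k^{-\beta})$ for some $\beta>0$, then \eqref{eq:criterion} holds for some $\theta>2/3$, and Proposition~\ref{pro:main} determines all attainable exponents. For benchmarks that fail \eqref{eq:criterion} for every $\theta>2/3$, the attainable exponents in $(0,2/3]$ are not determined here.
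\end{remark}

\section{Modes of Variation and Rates}\label{sec:modes}

Throughout this section $B$ is a benchmark, $\theta>2/3$ and \eqref{eq:criterion} holds. The class $\LL(B)$ is compact, since its elements have the common modulus of continuity $T_B$. Hence no continuous map on it is onto $\HH_0$, and modes of variation may leave the image of $F_\theta$. The extension formula of \cite{mcshane} resolves this, because suprema preserve convexity. For $h\in\HH_0$ define
\[
G(h)(p)=\max\Big\{B(p),\ \sup_{L\in\LL(B)}\big(L(p)-11\|F_\theta(L)-h\|^\theta\big)\Big\},\qquad p\in[0,1].
\]

Let $L$ be a random element of $\LL(B)$. Denote by $\mu$ the mean of $\xi=F_\theta(L)$ and by $\{\alpha_j,\nu_j\}$ the eigenelements of its covariance operator $\Sigma$, in decreasing order. The reconstructions and the modes of variation are
\[
L^{[K]}=G\Big(\mu+\sum_{j\le K}\langle\xi-\mu,\nu_j\rangle\nu_j\Big),\qquad
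M_j^t=G\big(\mu+t\sqrt{\alpha_j}\,\nu_j\big),\quad t\in\mathbb{R}.
\]
Let $L_1,\dots,L_n$ be i.i.d.\ copies of $L$, and let $\widetilde L_1,\dots,\widetilde L_n$ be any $\LL$-valued estimators of them. Put
\[
\widehat\xi_i=F_\theta\big(\max\{\widetilde L_i,B\}\big),\qquad
\epsilon_n^2=\frac1n\sum_{i=1}^n\EE\|\widetilde L_i-L_i\|_\infty^2 .
\]
The estimated mode $\widehat M_j^t$ is defined like $M_j^t$ from the empirical mean and covariance of the $\widehat\xi_i$, with the sign convention $\langle\widehat\nu_j,\nu_j\rangle\ge0$.

\begin{proposition}\label{pro:fpca}
Under the assumptions of this section, $G$ maps $\HH_0$ into $\LL(B)$, $G\circ F_\theta$ is the identity of $\LL(B)$, and $\|G(h)-G(\bar h)\|_\infty\le11\|h-\bar h\|^\theta$. For every $K\ge0$,
\begin{equation}\label{eq:KL}
\EE\|L^{[K]}-L\|_\infty^{2/\theta}\le11^{2/\theta}\sum_{j>K}\alpha_j .
\end{equation}
If $\alpha_j$ is positive and simple, then for each $t$ there is a constant $C$, independent of $n$ and of the estimators, such that
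\begin{equation}\label{eq:modes}
\EE\|\widehat M_j^t-M_j^t\|_\infty^{2/\theta}\le C\,(n^{-1}+\epsilon_n^2).
\end{equation}
\end{proposition}

Suppose that $\widetilde L_i$ is the empirical LC of $N_i$ i.i.d.\ observations from population $i$, with $\widetilde L_i=B$ if they all vanish. Empirical LCs converge uniformly almost surely when the mean is finite and positive \citep{goldie}. By bounded convergence, $\epsilon_n\to0$ whenever $\min_iN_i\to\infty$, at any speed. No curvature moments and no smoothing step are involved. The price is that the modes are not those defined through $\psi$, and that they lie in $\LL(B)$ but not necessarily in $\Lor$.

\begin{remark}
The exponent in \eqref{eq:KL} is optimal among bounds valid for all laws and all $K\ge0$. Indeed, let a Lipschitz map $F$ on $\Lor_\pi(B)$ and an arbitrary map $G$ satisfy \eqref{eq:KL}, with some constant, for $K=0$ and every law uniform on two curves $L,\bar L$. For such a law $\sum_j\alpha_j=\|F(L)-F(\bar L)\|^2/4$, and one of the two curves is at distance at least $\|L-\bar L\|_\infty/2$ from $G(\mu)$. So $F$ is $\theta$-stable, and Proposition~\ref{pro:main} applies.
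\end{remark}

\section{Application: Moments, the Theil Index and Heavy Tails}\label{sec:appl}

The normalized moment of order $r$ is $\EE(X/\EE X)^r=\int_0^1(L')^r$, and the Theil index is $\operatorname{Th}(L)=\int_0^1L'\ln L'$.

\begin{proposition}\label{pro:examples}
The exponents $\theta>0$ for which a $\theta$-stable Hilbert embedding exists are the following.
\begin{enumerate}[label=\upshape(\alph*)]
\item For $\{L\in\Lor:\int_0^1(L')^r\le M\}$ with $r>1$ and $M>1$, exactly $\theta\le4/5$.
\item For $\{L\in\Lor:\operatorname{Th}(L)\le M\}$ with $M>0$, exactly $\theta<4/5$.
\item For $\Lor_\pi(B)$ with $0<\pi<\pi_B$ and $U_k\asymp k^{-\beta}$, exactly $\theta\le4/5$ if $\beta>1$, and exactly $\theta<(2+2\beta)/(3+2\beta)$ if $0<\beta\le1$.
\end{enumerate}
\end{proposition}

Benchmarks as in (c) are given by
\begin{equation}\label{eq:logB}
T_B(u)=\min\big\{1,\ a\,(1+\beta+\ln(1/u))^{-\beta}\big\},\qquad a>(1+\beta)^\beta,
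\end{equation}
which is concave by direct differentiation. Pareto tails with finite mean and lognormal tails have geometrically decaying $U_k$, so they cause no loss in the exponent. A bound on the Theil index is the borderline case $\beta=1$.

\appendix

\section{Appendix}

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$.

\subsection{Envelopes, boxes and test curves}\label{sec:tools}

\begin{lemma}\label{lem:moreau}
For $f,\bar f\in\mathcal{K}$,
\[
2^{-1/2}\|f-\bar f\|_\infty^{5/4}\le\|\mathcal{E}f-\mathcal{E}\bar f\|_{L^2_{[-1,3]}}\le2\|f-\bar f\|_\infty .
\]
In particular $\|\mathcal{E}f\|_{L^2_{[-1,3]}}\le2$.
\end{lemma}

\begin{proof}
Let $d=\|f-\bar f\|_\infty\le1$. The upper bound follows from $|\mathcal{E}f-\mathcal{E}\bar f|\le d$. For the lower bound, assume without loss of generality that $f(x)-\bar f(x)=d$ at some $x$, and let $s\in[0,1]$ be a subgradient of $f$ at $x$. For $|v|\le1$ and $t=x+s+v\in[-1,3]$,
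\begin{align*}
\min_{0\le y\le1}\Big\{f(y)+\frac{(t-y)^2}2\Big\}&\ge\min_{y\in\mathbb{R}}\Big\{f(x)+s(y-x)+\frac{(t-y)^2}2\Big\}=f(x)+\frac{s^2}2+sv,\\
\min_{0\le y\le1}\Big\{\bar f(y)+\frac{(t-y)^2}2\Big\}&\le\bar f(x)+\frac{(s+v)^2}2 .
\end{align*}
Hence $\mathcal{E}f(t)-\mathcal{E}\bar f(t)\ge d-v^2/2\ge d/2$ for $|v|\le\sqrt d$, and the squared norm is at least $d^{5/2}/2$. The last claim follows from $\mathcal{E}0=0$.
\end{proof}

A class $\mathcal{C}\subset\LL$ is said to \emph{contain the box} $(r_1,\dots,r_n)$, where $r_j>0$, if there are curves $L_z\in\mathcal{C}$, indexed by $z\in\prod_j[-r_j,r_j]$, such that $\|L_z-L_{\bar z}\|_\infty=\max_j|z_j-\bar z_j|$. The next lemma adapts the Fourier argument of \cite{mn} to unequal sides.

\begin{lemma}\label{lem:cotype}
Let $\mathcal{C}$ contain the box $(r_1,\dots,r_n)$, and let $F:\mathcal{C}\to\HH$ be continuous. If $\delta>0$ and $\delta^2\sum_jr_j^{-2}\le1$, then
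\[
\sum_{j=1}^n\frac{\rho_F(r_j)^2}{r_j^2}\le24\,\frac{\omega_F(\delta)^2}{\delta^2}.
\]
In particular, $\rho_F(r)\le5\,\omega_F(r/\sqrt n)$ if all $r_j$ equal $r$. If $F$ satisfies \eqref{eq:stable}, then
\begin{equation}\label{eq:box}
\sum_{j=1}^nr_j^{2/\theta-2}\le24\,C^{2+2/\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta$ be uniform on the $n$-th power of the complex unit circle, and put $f(\zeta)=F(L_z)$ with $z_j=r_j\operatorname{Re}\zeta_j$. Denote by $\widehat f(m)$, $m\in\mathbb{Z}^n$, the Fourier coefficients of $f$ in the complexification of $\HH$.

Replacing $\zeta_j$ by $-\zeta_j$ moves $L_z$ by $2r_j|\operatorname{Re}\zeta_j|$, which is at least $r_j$ with probability $2/3$. By Parseval's identity,
\begin{equation}\label{eq:flip}
\tfrac23\,\rho_F(r_j)^2\le4\sum_{m:\,m_j\text{ odd}}\|\widehat f(m)\|^2\le4\sum_{m:\,m_j\ne0}\|\widehat f(m)\|^2 .
\end{equation}
Next, rotate the coordinates $\zeta_j$ by independent angles, uniform on $[-\delta_j,\delta_j]$ with $\delta_j=\delta/r_j\le1$. This moves $L_z$ by at most $\delta$. Writing $\sinc x=\sin(x)/x$, Parseval's identity gives
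\[
\omega_F(\delta)^2\ge2\sum_m\|\widehat f(m)\|^2\Big(1-\prod_j\sinc(m_j\delta_j)\Big).
\]
For $m_j\ne0$ one has $|\sinc(m_j\delta_j)|\le\sinc\delta_j\le e^{-\delta_j^2/6}$. Also, $1-e^{-y/6}\ge y/8$ for $y\in[0,1]$. Therefore, using \eqref{eq:flip} in the last step,
\[
\omega_F(\delta)^2\ge\frac14\sum_m\|\widehat f(m)\|^2\sum_{j:\,m_j\neq0}\delta_j^2\ge\frac1{24}\sum_j\delta_j^2\rho_F(r_j)^2 .
\]
For the two special cases take, respectively, $\delta=r/\sqrt n$ and any admissible $\delta$, noting that \eqref{eq:stable} gives $\omega_F(\delta)\le C\delta$ and $\rho_F(r)\ge(r/C)^{1/\theta}$.
\end{proof}

It remains to construct boxes of LCs. Fix $\pi\in(0,1)$ and an integer $k_0\ge2$ with $2^{-k_0}\le1-\pi$. A \emph{profile} is a concave $C^2$ function $T$ on $[0,1]$ with $T(0)=0$ and $T=1$ on $[1-\pi,1]$. Profiles are non-decreasing, satisfy $T(u)\le\min\{1,T'(0)u\}$ and form a convex set. For $\eta,\varepsilon\in(0,1)$ and $\Lambda(p)=(p-\pi)_+/(1-\pi)$, put
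\[
L_*=(1-\eta)\Lambda+\eta\Lambda^2,\qquad L[T](p)=(1-\varepsilon)L_*(p)+\varepsilon\big(1-T(1-p)\big).
\]
Since $L_*\in\Lor_\pi$ and $p\mapsto1-T(1-p)$ is a $C^2$ element of $\LL$ vanishing on $[0,\pi]$,
\begin{equation}\label{eq:iso}
L[T]\in\Lor_\pi,\qquad\|L[T]-L[\bar T]\|_\infty=\varepsilon\|T-\bar T\|_\infty .
\end{equation}

The basic profiles are $\tau_k(u)=1-(1-2^ku)_+^3$ for $k\ge k_0$. They increase with $k$, and
\[
\tau_k'(0)=3\cdot2^k,\qquad \tau_k''\le-3\cdot4^k\ \text{ on }J_k:=[2^{-k-2},2^{-k-1}].
\]
Fix a $C^2$ function $\chi:\mathbb{R}\to[0,1]$ supported in $[0,1]$ with $\max\chi=1$, and let $c_0=1/(8\|\chi''\|_\infty)$. Two families of profiles will be used.

\smallskip\noindent\underline{Bulk family.} Let $\chi_{n,i}(u)=\chi(n(2^{k_0+2}u-1)-i)$ for $0\le i<n$, and
\begin{equation}\label{eq:bulk}
T_z=\tau_{k_0}+\sum_{i}z_i\chi_{n,i},\qquad|z_i|\le c_0n^{-2}.
\end{equation}
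The supports of the bumps lie in $J_{k_0}$ and have disjoint interiors, and $|z_i\chi_{n,i}''|\le2\cdot4^{k_0}$. So $T_z$ is a profile with $T_z'(0)=3\cdot2^{k_0}$.

\smallskip\noindent\underline{Tail family.} Take finitely many weights $a_k>0$, with $k\ge k_0$ and $\sum_ka_k\le1$. Let $\chi_k(u)=\chi(2^{k+2}u-1)$, and
\begin{equation}\label{eq:tail}
T_z=\Big(1-\sum_ka_k\Big)\tau_{k_0}+\sum_ka_k\Big(\tau_k+\frac{z_k}{a_k}\chi_k\Big),\qquad|z_k|\le c_0a_k .
\end{equation}
The bump $\chi_k$ is supported in $J_k$ and $|c_0\chi_k''|\le2\cdot4^k$. So each $\tau_k+(z_k/a_k)\chi_k$ is a profile with slope $3\cdot2^k$ at $0$. Hence $T_z$ is a profile, and
\begin{equation}\label{eq:tailbound}
T_z(u)\le3\cdot2^{k_0}u+\sum_ka_k\min\{1,3\cdot2^ku\}.
\end{equation}

By \eqref{eq:iso}, the curves $L[T_z]$ form a box with $n$ entries $\varepsilon c_0n^{-2}$ in the first case, and a box with entries $\varepsilon c_0a_k$ in the second.

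\begin{lemma}\label{lem:room}
Let $B$ be a benchmark with $\pi<\pi_B$, and let $D=2^{k_0+3}+7$. There are $\eta,\varepsilon\in(0,1)$ such that $L[T]\in\Lor_\pi(B)$ for every profile $T\le D\,T_B$. This includes every profile with $T'(0)\le D$.
\end{lemma}

\begin{proof}
Choose $\eta$ so that $\kappa:=(1+\eta)(1-\pi_B)/(1-\pi)<1$, and let $\varepsilon=(1-\kappa)/D$. For $u\ge1-\pi_B$ one has $T_B(u)=1$ and there is nothing to check. For $u\le1-\pi_B$, concavity gives $T_B(u)\ge u/(1-\pi_B)$, so that $T_{L_*}(u)\le(1+\eta)u/(1-\pi)\le\kappa T_B(u)$. Hence $T_{L[T]}(u)\le(\kappa+\varepsilon D)T_B(u)=T_B(u)$. The last claim follows from $T_B(u)\ge u$.
\end{proof}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{pro:psi}.]
Let $\psi(L)=(b,g)$, put $g_n(x)=g(x)+\ln(1+\frac12\cos nx)$, and let $L_n=\psi^{-1}(b,g_n)\in\Lor_\pi$. The norm $\|g_n-g\|_{L^2}$ has a positive limit, by periodicity.

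By \eqref{eq:ell} and the Riemann--Lebesgue lemma, the corresponding functions satisfy $\ell_n\to\ell$ pointwise. The convergence is uniform because the $\ell_n$ have a common Lipschitz constant. The map $\varphi^{-1}$ is Lipschitz on $[0,1]\times[0,\infty)$. Thus every point of the graph of $L_n$ over $[\pi,1]$ is within distance $C\|\ell_n-\ell\|_\infty$ of the graph of $L$. Since $L$ is Lipschitz, $\|L_n-L\|_\infty\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:none}.]
Assume $\omega_F(t)<\infty$. Then $F$ is bounded, because $\Lor_\pi$ is convex and has diameter at most $1$. Take $\eta=1/2$, $\varepsilon=1-t/2$ and an integer $N\ge1/t$. For integers $k_0\le n_1<\dots<n_N$, define
\[
T_{\mathbf n}=\frac1N\sum_{j=1}^N\tau_{n_j},\qquad f(\mathbf n)=F(L[T_{\mathbf n}]).
\]
If $n_1<m_1<n_2<\dots<n_N<m_N$, monotonicity in $k$ gives $T_{\mathbf n}\le T_{\mathbf m}\le T_{\mathbf n}+1/N$. By \eqref{eq:iso},
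\begin{equation}\label{eq:inter}
\|f(\mathbf n)-f(\mathbf m)\|\le\omega_F(t).
\end{equation}
If instead $3\cdot2^{n_N-m_1}\le t/2$, then at $u=2^{-m_1}$ one has $T_{\mathbf m}(u)=1$ and $T_{\mathbf n}(u)\le t/2$. The two curves are then at distance at least $(1-t/2)^2\ge1-t$, so
\begin{equation}\label{eq:sep}
\|f(\mathbf n)-f(\mathbf m)\|\ge\rho_F(1-t).
\end{equation}

All limits below are taken along a fixed non-principal ultrafilter on $\mathbb{N}$. Let $f_N=f$, and let $f_{j-1}(n_1,\dots,n_{j-1})$ be the weak limit of $f_j(n_1,\dots,n_j)$ in $n_j$. Thus $f_0$ is a fixed vector. Set $\sigma=\lim_{n_1}\cdots\lim_{n_N}\|f(\mathbf n)\|^2$.

Consider an iterated limit in the $2N$ variables of $\mathbf n$ and $\mathbf m$, in any order that keeps the internal order of each tuple. At each stage, the innermost variable occurs in only one factor of $\langle f_j(n_1,\dots,n_j),f_{j'}(m_1,\dots,m_{j'})\rangle$, and its limit lowers $j$ or $j'$ by one. So the iterated limit of $\langle f(\mathbf n),f(\mathbf m)\rangle$ is $\|f_0\|^2$. That of $\|f(\mathbf n)-f(\mathbf m)\|^2$ is therefore $2\sigma-2\|f_0\|^2$, whatever the order.

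For the order $n_1,m_1,n_2,m_2,\dots$ (from the outermost limit inwards), this number is at most $\omega_F(t)^2$ by \eqref{eq:inter}. For the order $n_1,\dots,n_N,m_1,\dots,m_N$, it is at least $\rho_F(1-t)^2$ by \eqref{eq:sep}. This proves the inequality. The last assertion follows by letting $t\to0$, since $\rho_F$ is non-decreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:main}.]
Put $\gamma=2/\theta-2<1$ and $V_j=U_{2^j}$. Then $V_j$ decreases to $0$, since $B$ is continuous. For $\gamma>0$, by Cauchy condensation, the series in \eqref{eq:criterion} converges if and only if
\[
S:=\sum_{j\ge0}2^{j(1-\gamma)}V_j^\gamma<\infty .
\]
Clearly (iii) implies (i). The first two steps show that (i) implies (ii), and the last two that (ii) implies (iii).

\smallskip\noindent\underline{FIRST STEP: $\theta\le4/5$.} Fix $\eta$ and $\varepsilon$ as in Lemma~\ref{lem:room}. The bulk family \eqref{eq:bulk} then gives curves in $\Lor_\pi(B)$. By \eqref{eq:box}, $n(\varepsilon c_0n^{-2})^\gamma$ is bounded in $n$. Hence $\gamma\ge1/2$, that is, $\theta\le4/5$.

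\smallskip\noindent\underline{SECOND STEP: $S<\infty$.} Choose $j_0$ with $2^{j_0}\ge k_0$. For $j_0\le j\le n$ and $2^j\le k<2^{j+1}$, put
\[
a_k=2^{-j}(V_{j+1}-V_{j+2}),
\]
discarding any zero weights. The weights sum to at most $V_{j_0+1}\le1$.

To bound the sum in \eqref{eq:tailbound}, fix $u\in(0,1]$ and let $u_j=2^{-2^{j+1}}$, so that $V_{j+1}=T_B(u_j)$. An index $j$ with $u_j\le u$ contributes at most $V_{j+1}-V_{j+2}$. These terms telescope, and their sum is at most $T_B(u)$. An index $j$ with $u_j>u$ contributes at most
\[
3u\,2^{-j}V_{j+1}\sum_{k<2^{j+1}}2^k\le3\cdot2^{-j}\,\frac u{u_j}\,T_B(u_j)\le3\cdot2^{-j}\,T_B(u),
\]
by concavity. Hence the profiles \eqref{eq:tail} satisfy $T_z\le(3\cdot2^{k_0}+7)T_B\le D\,T_B$.

By Lemma~\ref{lem:room} and \eqref{eq:box}, $\sum_ka_k^\gamma$ is bounded uniformly in $n$. Thus
\[
\sum_{j\ge0}2^{j(1-\gamma)}(V_{j+1}-V_{j+2})^\gamma<\infty .
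\]
For $i\ge1$ one has $V_i=\sum_{j\ge i-1}(V_{j+1}-V_{j+2})$. Since $x\mapsto x^\gamma$ is subadditive and $\gamma<1$,
\[
\sum_{i\ge1}2^{i(1-\gamma)}V_i^\gamma\le\sum_{j\ge0}(V_{j+1}-V_{j+2})^\gamma\sum_{i\le j+1}2^{i(1-\gamma)}<\infty .
\]

\smallskip\noindent\underline{THIRD STEP: $F_\theta$ is Lipschitz.} Assume (ii), so that $q\in[5/4,3/2)$ and $\gamma=2q-2\in[1/2,1)$. For $L\in\LL(B)$, the $2^m$ shares $s_{l,i}$ with $2^m\le i<2^{m+1}$ sum to at most $1-L(p_{2^{l+m}})\le V_{l+m}$. By H\"older's inequality,
\begin{equation}\label{eq:shares}
\sum_{i\ge1}s_{l,i}^\gamma\le\sum_{m\ge0}2^{m(1-\gamma)}V_{l+m}^\gamma\le2^{-l(1-\gamma)}S,
\qquad\text{and so}\qquad\sum_{k\ge0}A_k^\gamma\le2S .
\end{equation}
Since $s_{l,i}\le1$, $A_k\le2$ and $\|\mathcal{E}f_k\|\le2$, these bounds show that $F_\theta(L)\in\HH_0$.

Let $\bar L\in\LL(B)$, mark its quantities with a bar, and put $d=\|L-\bar L\|_\infty$. As $|s_{l,i}-\bar s_{l,i}|\le2d$, the mean value theorem gives
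\[
|s_{l,i}^q-\bar s_{l,i}^q|^2\le9d^2\,(s_{l,i}^\gamma+\bar s_{l,i}^\gamma).
\]
By \eqref{eq:shares}, the first group of coordinates contributes at most $18Sd^2\sum_l(l+1)^62^{-l(1-\gamma)}$ to $\|F_\theta(L)-F_\theta(\bar L)\|^2$.

For the second group, fix $k$, omit it from the notation, and assume by symmetry that $A\ge\bar A$. Then
\begin{align}
Af-\bar A\bar f&=A(f-\bar f)+(A-\bar A)\bar f,\label{eq:split1}\\
A^q\mathcal{E}f-\bar A^q\mathcal{E}\bar f&=A^q(\mathcal{E}f-\mathcal{E}\bar f)+(A^q-\bar A^q)\,\mathcal{E}\bar f.\label{eq:split2}
\end{align}
Since $\|Af-\bar A\bar f\|_\infty\le2d$, $A-\bar A\le4d$ and $\|\bar f\|_\infty\le1$, identity \eqref{eq:split1} gives $A\|f-\bar f\|_\infty\le6d$. By Lemma~\ref{lem:moreau}, the norm of \eqref{eq:split2} is at most
\[
12\,dA^{q-1}+8q\,dA^{q-1}\le24\,dA^{q-1}.
\]
The second group therefore contributes at most $24^2d^2\sum_k(A_k^\gamma+\bar A_k^\gamma)\le4\cdot24^2Sd^2$.

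\smallskip\noindent\underline{FOURTH STEP: inequality \eqref{eq:inverse}.} Let $\Delta=\|F_\theta(L)-F_\theta(\bar L)\|$. Since $|x-y|^q\le|x^q-y^q|$ for $x,y\ge0$,
\begin{equation}\label{eq:sdiff}
|s_{l,i}-\bar s_{l,i}|\le(l+1)^{-2}\Delta^\theta .
\end{equation}
For $k\ge1$, the interval $[k,\infty)$ is a disjoint union of intervals $[i2^l,(i+1)2^l)$ with $i\ge1$, at most one for each $l$. To see this, write $k=i2^l$ with $i$ odd, remove $[k,k+2^l)$, and repeat from $k+2^l$, which is divisible by $2^{l+1}$. As $L$ is continuous at $1$, the number $1-L(p_k)$ is the sum of the corresponding shares. Hence
\begin{equation}\label{eq:nodes}
|L(p_k)-\bar L(p_k)|\le\sum_{l\ge0}(l+1)^{-2}\Delta^\theta\le2\Delta^\theta,
\end{equation}
and this also holds trivially for $k=0$.

Now fix a block $k$, again with $A\ge\bar A$. The coordinate $s_{0,k+1}^q$ gives $A^q-\bar A^q\le2^q\Delta\le3\Delta$, and \eqref{eq:sdiff} gives $A-\bar A\le2\Delta^\theta$. By \eqref{eq:split2}, $A^q\|\mathcal{E}f-\mathcal{E}\bar f\|\le7\Delta$. Using $\|f-\bar f\|_\infty\le1$, $q\ge5/4$ and Lemma~\ref{lem:moreau},
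\[
\big(A\|f-\bar f\|_\infty\big)^q\le A^q\|f-\bar f\|_\infty^{5/4}\le7\sqrt2\,\Delta\le10\Delta .
\]
Since $10^{\theta}\le10^{4/5}<7$, identity \eqref{eq:split1} yields $\|Af-\bar A\bar f\|_\infty\le9\Delta^\theta$. Together with \eqref{eq:nodes}, this gives $|L-\bar L|\le11\Delta^\theta$ on $[p_k,p_{k+1}]$. The blocks cover $[0,1)$, so \eqref{eq:inverse} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:variants}.]
Fix $\eta$ and $\varepsilon$ as in Lemma~\ref{lem:room}.

\smallskip\noindent\underline{Part (a).} If $\Lor_\pi(B)$ contains a box with $n$ entries equal to $r$, Lemma~\ref{lem:cotype} gives
\[
r^{1/\theta_2}\le C\,(r/\sqrt n)^{\theta_1}.
\]
The bulk family has $r\asymp n^{-2}$, and letting $n\to\infty$ gives $\theta_1\theta_2\le4/5$.

If $U_k\ge ck^{-\beta}$, take $n\ge k_0$ and $a_k=c(2n)^{-\beta}/n\le U_{2n}/n$ for $n\le k<2n$. The sum in \eqref{eq:tailbound} is at most $3U_{2n}\min\{1,2^{2n}u\}\le3T_B(u)$, so Lemma~\ref{lem:room} applies. Now $r\asymp n^{-1-\beta}$, which gives $(1+\beta)/\theta_2\ge(3/2+\beta)\theta_1$.

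\smallskip\noindent\underline{Part (b).} For $n\ge2$, let $v_{n,i}$ be the image of the function $p\mapsto-\varepsilon\chi_{n,i}(1-p)$ under the linear part of $F$. Apply the Lipschitz bound to the bulk profiles with $z=0$ and with $z_i=\pm c_0n^{-2}$. It gives $\|\sum_i\pm v_{n,i}\|\le C$ for all choices of signs. Averaging the square over the signs shows that $\sum_i\|v_{n,i}\|^2\le C^2$. So $\|v_{n,i}\|\le Cn^{-1/2}$ for some $i$, which is now fixed.

Put $t_0=2^{-k_0-2}$ and $r=t_0/n$, so that $\chi_{n,i}(u)=\chi((u-t_0)/r-i)$. Take a non-increasing $C^1$ function $w$ that equals $1$ on $(-\infty,-1]$, vanishes on $[2,\infty)$ and satisfies $w'\le-1/4$ on $[0,1]$. Define
\[
T(u)=\frac1Z\int_0^uw\Big(\frac{y-t_0}r-i\Big)\,dy,
\]
with $Z$ chosen so that $T(1)=1$. The integrand equals $1$ on $[0,t_0/2]$ and vanishes on $[3t_0,1]$. Hence $t_0/2\le Z\le1$, and $T$ is a profile with $T'(0)\le2/t_0\le D$.

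On the support of $\chi_{n,i}$ one has $T''\le-1/(4r)$, while $|c_0r\chi_{n,i}''|\le1/(8r)$. So $\bar T=T+c_0r\chi_{n,i}$ is also a profile, with the same slope at $0$. The curves $L[T]$ and $L[\bar T]$ belong to $\Lor_\pi(B)$ and are at distance $\varepsilon c_0r\asymp n^{-1}$. Their images are at distance $c_0r\|v_{n,i}\|\le Cn^{-3/2}$. Hence $\theta\le2/3$.

Finally, if $B$ is $R$-Lipschitz, all curves in $\LL(B)$ have slopes in $[0,R]$. The difference $h$ of two of them is $R$-Lipschitz and vanishes at $0$ and $1$. Therefore $\frac2{3R}\|h\|_\infty^3\le\|h\|_{L^2}^2\le\|h\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:fpca}.]
The function $G(h)$ is a supremum of convex non-decreasing functions, and $B(p)\le G(h)(p)\le p$. It is therefore continuous, also at the endpoints, and belongs to $\LL(B)$. By \eqref{eq:inverse}, every term in the definition of $G(F_\theta(L))$ is at most $L$, and the term indexed by $L$ equals $L$. So $G(F_\theta(L))=L$. The H\"older bound follows from the subadditivity of $x\mapsto x^\theta$. Inequality \eqref{eq:KL} is then immediate, because the mean squared error of the Karhunen--Lo\`eve truncation of $\xi$ equals $\sum_{j>K}\alpha_j$.

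For \eqref{eq:modes}, write $\xi_i=F_\theta(L_i)$. Since $L_i\ge B$, one has $|\max\{\widetilde L_i,B\}-L_i|\le|\widetilde L_i-L_i|$. Hence $\|\widehat\xi_i-\xi_i\|\le C\|\widetilde L_i-L_i\|_\infty$. Moreover, $F_\theta$ is bounded on $\LL(B)$. Replacing the $\xi_i$ by the $\widehat\xi_i$ thus changes the empirical mean and covariance by at most $Cn^{-1}\sum_i\|\widetilde L_i-L_i\|_\infty$. The empirical first and second moments of the $\xi_i$ are averages of bounded i.i.d.\ elements of Hilbert spaces. Consequently,
\[
\EE\|\widehat\mu-\mu\|^2+\EE\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}^2\le C(n^{-1}+\epsilon_n^2).
\]
Let $\delta_j>0$ be the distance from $\alpha_j$ to the rest of the spectrum of $\Sigma$. The perturbation bounds in \citet[Chapter~4]{bosq} state that
\[
|\widehat\alpha_j-\alpha_j|\le\|\widehat\Sigma-\Sigma\|_{\mathrm{op}},\qquad
\|\widehat\nu_j-\nu_j\|\le2\sqrt2\,\delta_j^{-1}\|\widehat\Sigma-\Sigma\|_{\mathrm{op}} .
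\]
Also $|\widehat\alpha_j^{1/2}-\alpha_j^{1/2}|\le\alpha_j^{-1/2}|\widehat\alpha_j-\alpha_j|$. So the mean squared error of the embedded mode is at most $C(n^{-1}+\epsilon_n^2)$, and the H\"older bound for $G$ gives \eqref{eq:modes}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:examples}.]
For (c), the series in \eqref{eq:criterion} converges exactly when $(1+\beta)(2/\theta-2)>1$, that is, when $\theta<(2+2\beta)/(3+2\beta)$. This threshold always exceeds $2/3$, and it exceeds $4/5$ exactly when $\beta>1$.

For (a), H\"older's inequality gives $T_L(u)\le\min\{1,M^{1/r}u^{1-1/r}\}$. The right-hand side defines a benchmark with geometrically decaying $U_k$, so $4/5$ is attained. Conversely, let $R=M^{1/(r-1)}$ and $T_B(u)=\min\{1,Ru\}$. Every $L\in\Lor_\pi(B)$ has $L'\le R$ and hence $\int_0^1(L')^r\le R^{r-1}=M$. By Proposition~\ref{pro:main}, no larger exponent is possible.

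For (b), Jensen's inequality on $[0,1-u]$ and on $[1-u,1]$ gives $\operatorname{Th}(L)\ge T_L(u)\ln(1/u)-\ln2$. Hence $T_L(u)(2+\ln(1/u))\le M+3$, and the class lies above the benchmark \eqref{eq:logB} with $\beta=1$ and $a=M+3$. By Proposition~\ref{pro:main}, every $\theta<4/5$ is attained.

It remains to exclude $\theta=4/5$. The functional $\operatorname{Th}$ is convex, and it is at most $\ln R$ on curves with slopes at most $R$. Choose $\pi$ and $\eta$ so small that $\operatorname{Th}(L_*)\le\ln((1+\eta)/(1-\pi))\le M/2$. Use the tail family \eqref{eq:tail} with $a_k=c(k\ln k)^{-2}$ for $k_0\le k\le n$, where $c$ is such that $\sum_{k\ge k_0}c(k\ln k)^{-2}\le1$. Then
\[
\operatorname{Th}(L[T_z])\le\frac M2+\varepsilon\Big(\ln(3\cdot2^{k_0})+\sum_{k\ge k_0}\frac{c\ln(3\cdot2^k)}{(k\ln k)^2}\Big).
\]
The series converges, so the right-hand side is at most $M$ for a small $\varepsilon$ independent of $n$. A $4/5$-stable map would make $\sum_{k\le n}a_k^{1/2}$ bounded in $n$, by \eqref{eq:box}. This is impossible, because $\sum_k(k\ln k)^{-1}$ diverges.
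\end{proof}

\end{document}
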